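\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\bs}{\boldsymbol}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\sH}{\mathcal{H}}
\newcommand{\sV}{\mathcal{V}}
\newcommand{\ba}{\bs a}
\newcommand{\be}{\bs e}
\newcommand{\bg}{\bs g}
\newcommand{\bh}{\bs h}
\newcommand{\bu}{\bs u}
\newcommand{\bv}{\bs v}
\newcommand{\bw}{\bs w}
\newcommand{\bx}{\bs x}
\newcommand{\by}{\bs y}
\newcommand{\bz}{\bs z}
\newcommand{\bZ}{\bs Z}
\newcommand{\hx}{\hat{\bx}}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defi}{Definition}

\title{Constrained Minimal Singular Values of Subgaussian Matrices Without Chaining or Nets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV) of a sensing matrix controls the errors of the Basis Pursuit, the Dantzig selector, and the LASSO. Tang and Nehorai proved, by generic chaining, that the $\ell_1$-CMSV of a normalized subgaussian matrix is close to one with high probability. We give a short proof of this theorem from first principles. The known elementary arguments first control the matrix on all sparse vectors and then extend the estimate to approximately sparse ones. We replace both stages by one observation: a quadratic form at an approximately sparse vector is exactly an average of the bilinear form over pairs of integer points in a small $\ell_1$ ball. A union bound over these pairs finishes the proof. The constants are explicit, and accuracy $\epsilon$ at sparsity level $s$ requires on the order of $\epsilon^{-2}s\log(9n/s)$ measurements. A short derivation of the recovery error bounds is also included.
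\end{abstract}

\section{Introduction}\label{sec:intro}

In sparse recovery, a vector $\bx\in\R^n$ with at most $k$ non-zero entries is to be estimated from
\begin{equation}\label{model}
\by=A\bx+\bw,
\end{equation}
where the sensing matrix $A\in\R^{m\times n}$ is known, the noise $\bw$ is not, and typically $m\ll n$. Tang and Nehorai \cite{TN} analyzed this problem through a single number $\rho_s(A)$, the $\ell_1$-constrained minimal singular value ($\ell_1$-CMSV). They bounded the errors of three convex programs in terms of $\rho_s(A)$ with $s$ proportional to $k$ \cite[Theorem 1]{TN}. They then showed that, for a matrix with independent isotropic subgaussian rows, $\rho_s(A/\sqrt m)$ is within $\epsilon$ of one with high probability once $m\ge c_1\epsilon^{-2}s\log n$ \cite[Theorem 3]{TN}.

The second theorem carries the difficulty of the analysis, and it is our main subject. Its proof in \cite{TN} invokes the empirical process estimate of Mendelson, Pajor, and Tomczak-Jaegermann \cite{MPT07} and Talagrand's majorizing measure theorem \cite{Talagrand}. These tools apply to every subset of the sphere. The set that defines the $\ell_1$-CMSV is special enough to need much less.

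This paper makes two contributions. First, we reduce the theorem to an explicit finite set in one step (Lemma \ref{lem:round}), using only the mean and second moment of a sum of independent vectors. Second, we deduce the full theorem, both in probability and in expectation and for every $\epsilon>0$, from Markov's inequality (Theorem \ref{thm:random}). No concentration theorem is assumed. The factor $\log n$ improves to $\log(9n/s)$ at no cost, although this rate is already available by other methods. So that the whole recovery guarantee can be checked here, we also prove the error bounds (Theorem \ref{thm:error}). That argument is standard, and we claim no novelty for it.

Several other routes to estimates of this kind are known. The matrix deviation inequality \cite{LMPV} gives a quick derivation, but it too rests on majorizing measures. The closest work avoids chaining by passing through the exactly sparse vectors, either with a convex hull inclusion \cite{MPT08,LW,RZ} or with the transfer principle of Oliveira \cite{Oliveira}, also used by Lecu\'e and Mendelson \cite{LM}. We recall these arguments in Section \ref{sec:model}.

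Our ingredients are classical. The sampling scheme is Maurey's \cite{Pisier}, and it also underlies \cite{Oliveira,LM}. Its integer grid is used to build coverings in \cite{AS}, and pairs of independent samples are inserted into a bilinear map for the same purpose in \cite{PRT}. Random rounding was applied to quadratic forms by Nesterov \cite{Nesterov} and by Bilu and Linial \cite{BL}, and to singular values by Livshyts \cite{Livshyts}. Finite sets that control all quadratic forms on a given set are constructed from nets in \cite{Chiclana}. Our point is that two Maurey samples of size $\lceil s\rceil$ already complete the reduction, so that neither a covering nor an estimate on all sparse vectors is needed. We are not aware of an earlier proof that takes this shortcut.

Section \ref{sec:model} fixes notation and describes the earlier elementary proofs. Section \ref{sec:bound} defines the $\ell_1$-CMSV and states the error bounds. Section \ref{sec:random} contains the new proof, and Section \ref{sec:conclusions} concludes.

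\section{Recovery Algorithms and Earlier Elementary Proofs}\label{sec:model}

\subsection{Recovery Algorithms}
A vector is $k$-sparse if at most $k$ of its entries are non-zero. We write $\be_1,\ldots,\be_n$ for the standard basis and $\bz_S$ for the restriction of $\bz$ to an index set $S$. Logarithms are natural. Given $\eta\ge0$ and $\lambda>0$, the Basis Pursuit (BP) \cite{CDS}, the Dantzig selector (DS) \cite{CT}, and the LASSO \cite{Tibshirani} are the programs
\begin{align*}
\text{BP: }&\min_{\bz}\|\bz\|_1\ \text{ s.t. }\ \|\by-A\bz\|_2\le\eta,\\
\text{DS: }&\min_{\bz}\|\bz\|_1\ \text{ s.t. }\ \|A^T(\by-A\bz)\|_\infty\le\lambda,\\
\text{LASSO: }&\min_{\bz}\tfrac12\|\by-A\bz\|_2^2+\lambda\|\bz\|_1 .
\end{align*}
Our $\lambda$ is the product $\lambda_n\sigma$ of \cite{TN}.

\subsection{Earlier Elementary Proofs}
For a random matrix, the task is to control the quadratic form of $\Gamma=A^TA/m-I$ on
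\begin{equation}
\sH_s=\{\bu\in\R^n:\ \|\bu\|_2=1,\ \|\bu\|_1^2\le s\}.
\end{equation}
The simplest proofs known to us have two stages. We list them for comparison and use neither.
\begin{enumerate}
\item \emph{Control all sparse vectors.} Usually one builds a net on each coordinate subspace of dimension $d$ by a volume argument, applies a concentration inequality and a union bound, and passes from the nets to the subspaces \cite{BDDW,MPT08}. For the lower bound, \cite{Oliveira} uses a PAC-Bayesian inequality instead, and \cite{LM} uses Vapnik--Chervonenkis theory.
\item \emph{Extend to $\sH_s$.} One option is to show that $\sH_d$ lies in a fixed multiple of the convex hull of the $d$-sparse unit vectors \cite{MPT08,LW}. Another is the transfer principle \cite{Oliveira}: if $d\ge2$ and a symmetric matrix $Q$ satisfies $\bz^TQ\bz\ge0$ for every $d$-sparse $\bz$, then for every $\bu$,
\[
\bu^TQ\bu\ge-\frac{\|\bu\|_1^2}{d-1}\max_j Q_{jj}.
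\]
\end{enumerate}
Lemma \ref{lem:round} below is about as short as the second stage alone. Of the first stage, only the union bound will remain.

\section{Stability of Recovery in Terms of the $\ell_1$-CMSV}\label{sec:bound}

\begin{defi}[\cite{TN}]
For $s\ge1$, the $\ell_1$-CMSV of $A$ is
\begin{equation}
\rho_s(A)=\min_{\bu\in\sH_s}\|A\bu\|_2 .
\end{equation}
\end{defi}

Since $\sH_s=\sH_n$ for $s\ge n$, only $s\in[1,n]$ needs to be studied. By homogeneity,
\begin{equation}\label{eq:use}
\|\bh\|_1\le\sqrt s\,\|\bh\|_2\ \Longrightarrow\ \rho_s(A)\|\bh\|_2\le\|A\bh\|_2 .
\end{equation}
The following bounds are proved in Appendix \ref{app:error}. We abbreviate $\rho_s(A)$ to $\rho_s$, and a bound with zero denominator is void.

\begin{thm}\label{thm:error}
Let $\bx$ in \eqref{model} be $k$-sparse, where $k\ge1$.
\begin{enumerate}
\item If $\|\bw\|_2\le\eta$, every BP solution $\hx$ satisfies
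\begin{equation}
\|\hx-\bx\|_2\le\frac{2\eta}{\rho_{4k}}.
\end{equation}
\item If $\|A^T\bw\|_\infty\le\lambda$, every DS solution $\hx$ satisfies
\begin{equation}
\|\hx-\bx\|_2\le\frac{4\sqrt k\,\lambda}{\rho_{4k}^2}.
\end{equation}
\item If $\|A^T\bw\|_\infty\le\kappa\lambda$ with $0<\kappa<1$, every LASSO solution $\hx$ satisfies
\begin{equation}
\|\hx-\bx\|_2\le\frac{(1+\kappa)\sqrt k\,\lambda}{\rho_{4k/(1-\kappa)^2}^2}.
\end{equation}
\end{enumerate}
\end{thm}

The first two bounds are those of \cite[Theorem 1]{TN}. The third is smaller than its counterpart there by the factor $(1-\kappa)/2$. The gain comes from reading both the approximate sparsity of $\hx-\bx$ and the bound on $\|A(\hx-\bx)\|_2$ from one inequality. The constant $1+\kappa$ is familiar from prediction bounds for the LASSO; see \cite[Eq.~(1.1)]{vdGM}.

\section{The $\ell_1$-CMSV of Subgaussian Matrices}\label{sec:random}

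A random vector $\ba\in\R^n$ is \emph{isotropic and subgaussian with constant $L$} if, for every unit vector $\bu$,
\begin{equation}\label{eq:subg}
\E\langle\ba,\bu\rangle^2=1,\qquad \E\exp\bigl(\langle\ba,\bu\rangle^2/L^2\bigr)\le2 .
\end{equation}
The first condition says that $\E\ba\ba^T=I$. The second is the condition $\|\langle\ba,\bu\rangle\|_{\psi_2}\le L$ of \cite{TN}. Together with $e^t\ge1+t$, they give $L\ge1$. The entries of $\ba$ need not be independent or centered.

\subsection{Reduction to a Finite Set}
Fix $s\in[1,n]$, put $d=\lceil s\rceil$, and define
\begin{equation}
\sV=\bigl\{\bz/\|\bz\|_2:\ \bz\in\mathbb Z^n,\ 0<\|\bz\|_1\le d\bigr\}.
\end{equation}
Each such $\bz$ is the sum of a multiset of $d$ elements of $\{\bs0,\pm\be_1,\ldots,\pm\be_n\}$. Since $d\le n$, we get $|\sV|\le\binom{2n+d}{d}\le(3en/d)^d$. As $s\le d\le2s$, it follows that
\begin{equation}\label{eq:count}
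|\sV|^2\le e^K,\qquad K=4s\log(9n/s).
\end{equation}

\begin{lem}\label{lem:round}
Every matrix $\Gamma\in\R^{n\times n}$ satisfies
\begin{equation}
\max_{\bu\in\sH_s}|\bu^T\Gamma\bu|\le2\max_{\bv,\bv'\in\sV}\bv^T\Gamma\bv' .
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $M$ be the maximum on the right, and fix $\bu\in\sH_s$. Let $\bs\xi$ equal $\operatorname{sign}(u_j)\be_j$ with probability $|u_j|/\sqrt d$ for each $j$, and $\bs0$ otherwise. This is possible because $\|\bu\|_1\le\sqrt d$. The sum $\bZ$ of $d$ independent copies of $\bs\xi$ is an integer vector with $\|\bZ\|_1\le d$. It has mean $\sqrt d\,\bu$, and
\[
\E\|\bZ\|_2^2=d\,\E\|\bs\xi\|_2^2+d(d-1)\|\E\bs\xi\|_2^2\le2d .
\]
Let $\bZ'$ be an independent copy of $\bZ$. Since $\sV=-\sV$, we always have $|\bZ^T\Gamma\bZ'|\le M\|\bZ\|_2\|\bZ'\|_2$. Therefore
\[
d\,|\bu^T\Gamma\bu|=|\E\,\bZ^T\Gamma\bZ'|\le M(\E\|\bZ\|_2)^2\le2dM .
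\]
\end{IEEEproof}

Note that $\bZ/\sqrt d$ need not approximate $\bu$. If $\|\bu\|_1^2=d$, their mean squared distance is $1-1/d$. The proof uses only that the mean is exact, which is why one set $\sV$ serves for every accuracy $\epsilon$.

\subsection{The Union Bound}
From now on, the rows $\ba_1^T,\ldots,\ba_m^T$ of $A$ are independent and satisfy \eqref{eq:subg}, and $\Gamma=A^TA/m-I$. The next lemma is the usual computation behind Bernstein's inequality.

\begin{lem}\label{lem:mgf}
For unit vectors $\bv,\bv'$ and $0\le\theta\le1$,
\begin{equation}
\E\exp\bigl(\theta m\,\bv^T\Gamma\bv'/L^2\bigr)\le\exp(\theta^2m).
\end{equation}
\end{lem}

\begin{IEEEproof}
Put $Y_i=\langle\ba_i,\bv\rangle\langle\ba_i,\bv'\rangle/L^2$. By isotropy, $m\,\bv^T\Gamma\bv'/L^2=\sum_i(Y_i-\E Y_i)$. The inequality $e^{|\alpha\beta|}\le\frac12(e^{\alpha^2}+e^{\beta^2})$ and \eqref{eq:subg} give $\E e^{|Y_i|}\le2$. Comparing power series gives $e^{\theta y}\le1+\theta y+\theta^2(e^{|y|}-1)$ for real $y$. Hence
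\[
\E e^{\theta Y_i}\le1+\theta\E Y_i+\theta^2\le\exp(\theta\E Y_i+\theta^2).
\]
Multiplying over $i$ proves the claim.
\end{IEEEproof}

The two lemmas yield the main theorem.

\begin{thm}\label{thm:random}
Let $A\in\R^{m\times n}$ have independent rows that are isotropic and subgaussian with constant $L$. If $s\in[1,n]$, $\epsilon>0$, and
\begin{equation}\label{eq:m}
m\ge128L^4\,\frac{s\log(9n/s)}{\epsilon^2},
\end{equation}
then
\begin{equation}\label{eq:mean}
\E\,|1-\rho_s(A/\sqrt m)|\le\epsilon
\end{equation}
and
\begin{equation}\label{eq:prob}
\Prob\bigl\{|1-\rho_s(A/\sqrt m)|\le\epsilon\bigr\}\ge1-\exp\Bigl(-\frac{\epsilon^2m}{32L^4}\Bigr).
\end{equation}
\end{thm}

\begin{IEEEproof}
We prove both claims with $|1-\rho_s(A/\sqrt m)|$ replaced by its upper bound
\[
D=\max_{\bu\in\sH_s}\bigl|1-\|A\bu\|_2/\sqrt m\bigr| .
\]
Suppose $D>t>0$. For some $\bu\in\sH_s$, the number $r=\|A\bu\|_2/\sqrt m$ then satisfies $|r-1|>t$, so
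\[
|\bu^T\Gamma\bu|=|r-1|(r+1)>t\max(1,t).
\]
By Lemma \ref{lem:round}, some $\bv,\bv'\in\sV$ have $\bv^T\Gamma\bv'>\frac12t\max(1,t)$. For a fixed pair, apply Markov's inequality and Lemma \ref{lem:mgf} with $\theta=\min(1,t)/(4L^2)$. The probability of this event is at most
\[
\exp\Bigl(\theta^2m-\frac{t^2m}{8L^4}\Bigr)\le\exp\Bigl(-\frac{t^2m}{16L^4}\Bigr).
\]
Summing over the pairs and using \eqref{eq:count}, we obtain
\begin{equation}\label{eq:tail}
\Prob\{D>t\}\le\exp\Bigl(K-\frac{t^2m}{16L^4}\Bigr)\quad\text{for all }t>0 .
\end{equation}
Condition \eqref{eq:m} reads $K\le\epsilon^2m/(32L^4)$, so $t=\epsilon$ gives \eqref{eq:prob}. Finally, \eqref{eq:tail} and $K\ge1$ give
\[
\frac{m}{16L^4}\,\E D^2\le\int_0^\infty\min(1,e^{K-\tau})\,d\tau=K+1\le2K .
\]
Thus $\E D^2\le\epsilon^2$, which implies \eqref{eq:mean}.
\end{IEEEproof}

\subsection{Comparison and Consequences}
For $n\ge2$ we have $\log(9n/s)\le5\log n$. Theorem \ref{thm:random} therefore contains \cite[Theorem 3]{TN}, which asserts the bounds $c_2\epsilon$ in \eqref{eq:mean} and $1-\exp(-c_3\epsilon^2m)$ in \eqref{eq:prob} whenever $m\ge c_1\epsilon^{-2}s\log n$. One may take
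\[
c_1=640L^4,\qquad c_2=1,\qquad c_3=1/(32L^4).
\]
Three conventions are implicit in the statement in \cite{TN}. The matrix is divided by $\sqrt m$, as in the derivation that precedes it there. The dimension is at least two, since otherwise the condition on $m$ is empty. The constants depend on $L$, as they must: a row that is zero with probability $1-p$ and $\mathcal N(\bs0,I/p)$ otherwise is isotropic and subgaussian, yet gives $A=0$ with probability $(1-p)^m$.

Theorems \ref{thm:error} and \ref{thm:random} combine into a recovery guarantee. For example, let $4k\le n$ and $m\ge2048L^4k\log(9n/(4k))$, and use $A/\sqrt m$ as the sensing matrix. With probability at least $1-\exp(-m/(128L^4))$, its $\ell_1$-CMSV at level $4k$ is at least $1/2$. The BP error is then at most $4\eta$ for all $k$-sparse $\bx$ and all $\|\bw\|_2\le\eta$.

The estimate \eqref{eq:tail} is two-sided, and $\sH_k$ contains every $k$-sparse unit vector. Hence the restricted isometry property of subgaussian matrices \cite{BDDW,MPT08}, from which the earlier elementary proofs start, is here a special case of the conclusion.

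\section{Conclusions}\label{sec:conclusions}

We proved that the $\ell_1$-CMSV of a normalized subgaussian matrix concentrates near one, using a second moment computation, a count of multisets, and Markov's inequality. Writing an approximately sparse vector as the mean of a random integer point, up to scale, removes the need for chaining, for nets, and for a separate treatment of sparse vectors. The argument is specific to the $\ell_1$ constraint. It does not replace the results for arbitrary sets in \cite{MPT07,LMPV} or those for heavy-tailed rows in \cite{Oliveira,LM}.

\appendices
\section{Proof of Theorem \ref{thm:error}}\label{app:error}

We use the standard cone argument \cite{CT,BRT,TN}.

\begin{IEEEproof}
Let $\bh=\hx-\bx$, which we may assume to be non-zero, and let $S$ be the support of $\bx$. Then $\|\bh_S\|_1\le\sqrt k\|\bh\|_2$, and the triangle inequality on $S$ gives
\begin{equation}\label{eq:gap}
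\|\bx\|_1-\|\hx\|_1\le2\|\bh_S\|_1-\|\bh\|_1 .
\end{equation}

1) For the BP and the DS, $\bx$ is feasible, so the left side of \eqref{eq:gap} is non-negative. Thus $\|\bh\|_1\le2\sqrt k\|\bh\|_2$, and \eqref{eq:use} applies with $s=4k$. Subtracting the residuals of the feasible points $\bx$ and $\hx$ gives $\|A\bh\|_2\le2\eta$ for the BP. For the DS it gives $\|A^TA\bh\|_\infty\le2\lambda$, whence
\[
\|A\bh\|_2^2\le2\lambda\|\bh\|_1\le4\lambda\sqrt k\|\bh\|_2 .
\]
The first two bounds follow.

2) For the LASSO, optimality means that $\bg=A^T(\bw-A\bh)/\lambda$ is a subgradient of $\|\cdot\|_1$ at $\hx$. In particular, $-\langle\bg,\bh\rangle\le\|\bx\|_1-\|\hx\|_1$. By \eqref{eq:gap},
\begin{align*}
\|A\bh\|_2^2&=\langle A^T\bw,\bh\rangle-\lambda\langle\bg,\bh\rangle\\
&\le\lambda\bigl(2\|\bh_S\|_1-(1-\kappa)\|\bh\|_1\bigr).
\end{align*}
The last expression is therefore non-negative, so \eqref{eq:use} applies with $s=4k/(1-\kappa)^2$. Since $\|\bh\|_1\ge\|\bh_S\|_1$, the same expression is at most $(1+\kappa)\lambda\sqrt k\|\bh\|_2$. This proves the third bound.
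\end{IEEEproof}

\end{document}
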